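# Constant-Factor Per-User Delay Guarantees at an Exact Interference Budget for Fading-Averaged Cognitive Radio Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio uplink is studied in which $N$ secondary users (SUs) with different channels share one average interference budget at a primary user (PU). Arrivals are Poisson, packets are long enough for the fading to average out, and the scheduler does not use the instantaneous fading. Each SU's interference–rate curve obeys a curvature condition with parameter $\kappa$, which Shannon rates under Rayleigh fading satisfy with $\kappa=2$. We give explicit inequalities that describe the achievable per-user mean packet delays within a factor depending only on $\kappa$. We also give a causal policy that attains this region within such a factor and does not exceed the budget. The comparison is with all stationary policies, including those that know every future arrival. The factor is independent of $N$, the load, the SUs' locations, and how close the budget is to the least feasible one. For an example with SUs spread around the PU, we determine the orders of the best mean delay and of the best location-independent delay guarantee.

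## I. Introduction

An underlay cognitive radio may use a licensed band as long as its average interference at the PU stays below a prescribed level. Real-time traffic adds a delay requirement for each SU. The two goals conflict, because slow transmission causes less interference per bit but keeps other SUs waiting. The basic design question is which vectors of delays a given budget allows, and how to attain them.

Ewaisha and Tepedelenlioğlu [1], [2] pose this problem for SUs with different interference channels. Building on Li and Neely [3], they fix a priority list and one power per SU in each busy period. Their policy uses a dynamic program of size exponential in $N$. Its guarantee holds in light traffic and relative to policies of the same form.

Unrestricted policies have been studied asymptotically. Berry and Gallager [4] show that one user operating within $\varepsilon$ of the minimum power has delay $\Omega(\varepsilon^{-1/2})$. Neely [5] extends this bound to multiuser downlinks with channel-aware scheduling and attains it up to a logarithmic factor. These results concern a fixed system as $\varepsilon\to0$, and their constants depend on the system.

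The speed scaling literature gives constant-factor guarantees for delay plus total energy, with one power function per server. It covers adversarial arrivals [6]–[8] and Poisson arrivals [9], [10]. Such guarantees allow the energy to exceed the optimum by a constant factor, which an interference limit does not. With an exact budget, even the value of foresight is unclear. In the admission control problem of Spencer, Sudan and Xu [11], knowing the future improves delay by an unbounded factor.

This paper determines the delay region up to a constant factor, at every load and every feasible budget. It does so for the fading-averaged Poisson model of Section II under the curvature condition (1). The contributions are:

i) approximate conservation laws obeyed by every stationary policy, even a clairvoyant one;

ii) a causal policy that meets the budget and matches these laws for all SUs at once, with parameters obtained from a sort and one-dimensional searches; and

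iii) order-exact delay laws for an example with SUs spread around the PU.

The laws in i) extend the fixed-speed conservation laws of [12] to power control, at the price of a constant. Our constants are large and have not been optimized.

Several ingredients are borrowed. Slowing down near an empty buffer comes from [4], [5]. Spending energy at the rate at which delay cost accrues comes from [6], [7]. Counting packets by integrating work over priority levels comes from [13]. Virtual queues updated once per busy period come from [3]. To our knowledge, the converse of Section III-D and the brake of Lemma 3 are new.

Section II gives the model. Section III presents the policy and the main theorem. Section IV treats the example, and Section V concludes.

## II. System Model and Problem Statement

### A. Channel and Interference Model

While $\mathrm{SU}_i$ holds the channel, it can send at any rate $s\in[0,\bar s_i]$, where $\bar s_i=\infty$ means that there is no peak limit. It then causes average interference $\Phi_i(s)$ per unit time. We assume that $\Phi_i$ is nondecreasing and twice continuously differentiable, that $\Phi_i(0)=0$, and that $\Phi_i''(s)>0$ for $s>0$. We also assume that, for some $\kappa\ge1$,

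$$\Phi_i''(s')\le\kappa\,\Phi_i''(s)\qquad\text{whenever } s'\le s. \tag{1}$$

The physical layer of [1], with powers in $[0,P_{\max}]$, satisfies (1). There $s=\mathbb E\log(1+P\gamma_i)$ and $\Phi_i=\bar g_iP$, where $\gamma_i$ is the direct gain and $\bar g_i$ is the mean interference gain. With $m_k=\mathbb E[(\gamma_i/(1+P\gamma_i))^k]$ we have $\Phi_i''=\bar g_im_2/m_1^3$. The factor $1/m_1$ increases with $P$. The factor $m_2/m_1^2$ is at least $1$ and has derivative $2(m_2^2-m_1m_3)/m_1^3\le0$. Hence (1) holds with
$$\kappa=\max_i\ \mathbb E[\gamma_i^2]/(\mathbb E\gamma_i)^2 .$$
This is $1$ without fading and $2$ for Rayleigh fading, whatever the mean gains and $P_{\max}$.

We work in continuous time with these averaged rates. This idealizes the assumption in [1] that a packet spans many fading blocks. As in [1], the scheduler does not exploit the instantaneous fading.

### B. Queuing Model

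Packets of length $L_i$ reach $\mathrm{SU}_i$ as independent Poisson processes of rates $\lambda_i>0$. We assume the stability condition $\sum_i\lambda_iL_i/\bar s_i<1$.

A *policy* gives each packet $j$ present at time $t$ a channel share $\sigma_j(t)\ge0$ and a rate $s_j(t)$, with $\sum_j\sigma_j\le1$. The packet drains at rate $\sigma_js_j$ and leaves when its last bit is sent. A policy is *stationary* if it is jointly stationary with the arrivals. It may be randomized and may depend on the entire future. It is *causal* if it does not depend on the future.

Let $Q_i$ be the number of packets at $\mathrm{SU}_i$, and let $i(j)$ be the owner of packet $j$. The mean delays and the average interference of a stationary policy are
$$W_i=\mathbb E[Q_i]/\lambda_i,\qquad I=\mathbb E\sum_j\sigma_j\Phi_{i(j)}(s_j).$$
We consider only policies with finite delays. We use the standard formulas of Campbell, Slivnyak and Mecke, and the rate conservation law [14], [15].

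### C. Problem Statement

We seek a causal policy with

$$I\le I_{\rm avg},\qquad \ell_m(W)\triangleq\sum_ic_{mi}W_i\le1,\quad m=1,\dots,n. \tag{2}$$

Here $c_{mi}\ge0$, and each SU has at least one positive coefficient. This covers the constraints $W_i\le d_i$ of [1], together with any target for its objective $\sum_iW_i$.

We first identify the least feasible budget. For $\theta>0$, let $s_i(\theta)$ minimize $(\Phi_i(s)+\theta)/s$. It is the solution of $\int_0^s t\,\Phi_i''(t)\,dt=\theta$, capped at $\bar s_i$, so it increases continuously from $0$ to $\bar s_i$. Choose $\theta^*$ with $\sum_i\lambda_iL_i/s_i(\theta^*)=1$. Define the *nominal* rates, airtimes and loads
$$s_i^*=s_i(\theta^*),\qquad x_i=L_i/s_i^*,\qquad \rho_i=\lambda_ix_i ,$$
so that $\sum_i\rho_i=1$. Put $I_{\min}=\sum_i\rho_i\Phi_i(s_i^*)$ and
$$H_i(z)=\frac{\Phi_i((1+z)s_i^*)+\theta^*-(1+z)\big(\Phi_i(s_i^*)+\theta^*\big)}{\theta^*}.$$
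The function $H_i$ is convex and nonnegative, vanishes only at $0$, and has $H_i(-1)=1$. Since $\mathrm{SU}_i$ has throughput $\lambda_iL_i$, every stationary policy satisfies

$$\mathcal E\triangleq\frac{I-I_{\min}}{\theta^*}=\mathbb E\Big[\sum_j\sigma_jH_{i(j)}\big(s_j/s^*_{i(j)}-1\big)\Big]+\mathbb E\Big[1-\sum_j\sigma_j\Big]. \tag{3}$$

Thus the *excess* $\mathcal E$ pays for departures from the nominal rates and for idling. If $\mathcal E=0$, the system is an M/G/1 queue with load one, and its mean delay is infinite. We therefore assume
$$\varepsilon\triangleq(I_{\rm avg}-I_{\min})/\theta^*>0 .$$
The interference constraint now reads $\mathcal E\le\varepsilon$.

## III. Proposed Policy

In this section, $A\lesssim B$ means $A\le CB$ for a constant $C$ depending only on $\kappa$.

### A. Airtime Prices and the Delay Region

Sending a packet of $\mathrm{SU}_i$ at constant rate in airtime $x\ge L_i/\bar s_i$ costs excess
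$$\beta_i(x)=xH_i(x_i/x-1).$$
This function is strictly convex. For a *price* $a\ge0$, let $x_i(a)=L_i/s_i((1+a)\theta^*)$, which is the minimizer of $\beta_i(x)+ax$. The fraction of time freed at price $a$ is
$$U(a)=\sum_i\lambda_i\big(x_i-x_i(a)\big).$$
Define the *flexibility* $f_i=2/H_i''(0)$ if $s_i^*<\bar s_i$, and $f_i=0$ otherwise. Let $f=\sum_i\rho_if_i$. Some SU is below its peak rate, so $f>0$ and $0<U(a)<1$ for $a>0$.

**Lemma 1.** Let $a\ge0$ and $0<\zeta\le1$.

(i) $x_i(\zeta a)\le\sqrt{\kappa/\zeta}\,x_i(a)$ and $U(\zeta a)\ge(\zeta/\kappa)U(a)$.

(ii) For admissible $x\le x_i$, we have $\beta_i(x)=\int_0^\infty(x_i(a')-x)^+\,da'$. Moreover,
$$\beta_i(x_i(a))\le\min\big\{a(x_i-x_i(a)),\ 2\sqrt\kappa\,a\,x_i(a)\big\}.$$

(iii) $f_i\le\kappa$. If $f_i>0$ and $r\ge0$, then for admissible arguments
$$\beta_i((1-r)x_i)\ge\frac{x_ir^2}{\kappa f_i},\qquad \beta_i((1+r)x_i)\le\frac{\kappa x_ir^2}{f_i}.$$

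*Proof.* If $s_i^*=\bar s_i$, then $x_i(a)\equiv x_i$ and the claims about this SU are trivial. Otherwise $H_i'(0)=0$.

(i) Write $z=x_i/x-1$ and $\omega=(1+z)^2-1$. Regard $q=-\beta_i'(x)=(1+z)H_i'(z)-H_i(z)$ as a function of $\omega\ge0$. Then $q(0)=0$ and $q'(\omega)=H_i''(z)/2$. By (1), $q(t\omega)\le\kappa t\,q(\omega)$ for $t\le1$.

The airtime $x_i(a)$ corresponds to the largest admissible $\omega=\omega(a)$ with $q(\omega)\le a$. Hence $\omega(\zeta a)\ge(\zeta/\kappa)\omega(a)$. Both claims follow, because $x_i(a)=x_i(1+\omega(a))^{-1/2}$ and $1-(1+\omega)^{-1/2}$ is concave and increasing.

(ii) For $x<y<x_i$, we have $x_i(a')>y$ exactly when $a'<-\beta_i'(y)$. Integrating over $y$ and $a'$ gives the identity. In particular, $\beta_i(x_i(a))=\int_0^a(x_i(a')-x_i(a))\,da'$. The two bounds follow from $x_i(a')\le x_i$ and from (i).

(iii) Taylor's formula and (1) give $H_i(z)\le\kappa z^2/f_i$ for $z\le0$, and $H_i(z)\ge z^2/(\kappa f_i)$ for $z\ge0$. Take $z=-1$, $z=r/(1-r)$ and $z=-r/(1+r)$. ∎

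A *price vector* is $\mathbf a=(a_0,a_1,\dots,a_N)$ with $a_i\ge a_0>0$. Given one, write
$$y_i=x_i(a_i),\qquad K(\mathbf a)=a_0U(a_0)+\sum_i\lambda_iy_i(a_i-a_0).$$
For a set $S$ of SUs, let $\delta_S=\sum_{l\notin S}\rho_l$.

**Definition 1.** The region $\mathcal D(\varepsilon)$ consists of the vectors $d$ for which some price vector has $K(\mathbf a)\le\varepsilon$ and

$$\sum_{i\in S}\lambda_iy_id_i\ \ge\ \sum_{i\in S}\frac{\lambda_iy_i^2}{\delta_S+U(a_i)}\qquad\text{for every set } S. \tag{4}$$

For weights $w_i>0$, let $\delta(v)=\sum_{l:\,w_l/x_l<v}\rho_l$, and define

$$\Psi(w,\mathbf a)=K(\mathbf a)+\sum_i\lambda_iy_i^2\int_0^{w_i/y_i}\frac{dv}{\delta(v)+U(a_i)},\qquad \Psi(w)=\inf_{\mathbf a}\Psi(w,\mathbf a). \tag{5}$$

The function $\delta(\cdot)$ comes from one sort and does not depend on $\mathbf a$. For each value of $a_0$, minimizing (5) therefore splits into $N$ independent one-dimensional problems.

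**Lemma 2.** Let $\zeta,\eta\in(0,1]$.

(i) If $d\in\mathcal D(\varepsilon')$, then $(\kappa/\zeta)^2d\in\mathcal D(\sqrt{\kappa\zeta}\,\varepsilon')$.

(ii) $\Psi(\eta w)\le\kappa^2\eta^{1/5}\Psi(w)$.

(iii) If $\mathbf a$ and $d$ satisfy (4), then $\Psi(w,\mathbf a)\le K(\mathbf a)+\sum_i\lambda_iw_id_i$.

*Proof.* Replace $\mathbf a$ by $\zeta\mathbf a$. By Lemma 1(i), each $y_i$ grows by a factor between $1$ and $\sqrt{\kappa/\zeta}$, and each $U(a_i)$ shrinks by a factor of at most $\kappa/\zeta$. So $K$ is multiplied by at most $\sqrt{\kappa\zeta}$. The right side of (4) and the sum in (5) are multiplied by at most $(\kappa/\zeta)^2$. This proves (i).

Replacing $w$ by $\eta w$ multiplies the sum in (5) by $\eta$. Taking $\zeta=\eta^{2/5}$ proves (ii).

For (iii), apply (4) to $S_v=\{i:w_i/y_i\ge v\}$. Since $y_l\le x_l$, we have $\delta_{S_v}\le\delta(v)$. Now integrate over $v>0$. ∎

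### B. The Price-and-Brake Policy

A *frame* is an idle period together with the busy period that follows it. Each frame uses the rule below, for some weights $w$ and price vector $\mathbf a$. Every packet is assigned an airtime when it arrives. Let $Z$ be the total remaining airtime, let $M=\sum_iw_iQ_i$, and let $v_i=w_i/y_i$.

**Frame rule $(w,\mathbf a)$.** At each instant:

1. *Price.* Let $p$ solve $pU(p)=\max\{a_0U(a_0),M\}$. Set $X_i^\circ=\tfrac12\big(y_i+\min\{y_i,x_i(p)\}\big)$.

2. *Brake.* Let
$$b=b(Z)=\sum_i\frac{2\lambda_iy_i^2}{Z+2y_i}.$$
Call $\mathrm{SU}_i$ *eligible* if $x_i/2\le y_i\le Z/10$. Let $f'$ be the sum of $\rho_if_i$ over the eligible SUs.
   - If $f'\ge2\kappa b$, *stretch*. Set $\sigma=1$. For eligible SUs set $X_i=X_i^\circ+r_ix_i$, where $r_i=3bf_i/(4f')$. For the others set $X_i=X_i^\circ$.
   - Otherwise, *pause*. Set $\sigma=1-3b/4$ and $X_i=X_i^\circ$ for all $i$.

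3. *Power.* A packet arriving at $\mathrm{SU}_i$ gets airtime $X_i$, computed just before its arrival. It keeps the rate $L_i/X_i$ until it leaves.

4. *Scheduling.* The *index* of a packet of $\mathrm{SU}_i$ is $v_i$ divided by the fraction of the packet still unsent. A packet of largest index gets the share $\sigma$.

The weights are set by virtual queues $Y_0,\dots,Y_n$, which start at zero. The parameter $\eta$ depends only on $\kappa$ and is fixed in Section III-F.

**Price-and-Brake (PB) policy.** In each frame:

1. Let $\pi=Y/\sum_mY_m$, or any probability vector if $Y=0$. For $m\ge1$, let $\hat\pi_m=(\lfloor n\pi_m\rfloor+1)/n$.

2. Set $w_i=(\varepsilon/\lambda_i)\sum_{m\ge1}\hat\pi_mc_{mi}$. Choose $\mathbf a$, as a fixed function of $w$, with $\Psi(\eta w,\mathbf a)\le2\Psi(\eta w)$. Run the frame rule $(\eta w,\mathbf a)$.

3. Let $T$ be the length of the frame and $E$ the interference accumulated in it. Update $Y_m\leftarrow(Y_m+\xi_m)^+$, where
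$$\xi_0=\frac{E-I_{\rm avg}T}{\theta^*\varepsilon},\qquad \xi_m=\eta\sum_i\frac{c_{mi}}{\lambda_i}\int_{\rm frame}Q_i\,dt-T\quad(m\ge1).$$

The long-run averages of PB are measured, as in [1], by ratios of expectations over the first $k$ frames. We take upper limits as $k\to\infty$.

### C. Motivation and Main Result

Speeding up frees airtime. If the freed time is left idle, (3) charges for it at first order, whereas a small change of rate is charged only at second order. For example, a single SU that keeps one rate per frame can idle at most a fraction $\varepsilon$ of the time. The M/D/1 formula and Jensen's inequality then give $\mathbb E[Q_1]\ge(1-\varepsilon)/(2\varepsilon)$, while (4) allows order $\varepsilon^{-1/2}$.

The brake returns the freed time before the system empties. Its form makes it strong enough for this purpose. It also lets each priority level absorb its own part of the brake at a constant-factor cost in delay.

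**Theorem 1.** Consider the model of Section II, with condition (1) and $I_{\rm avg}>I_{\min}$. There is a constant $C$, depending only on $\kappa$, such that the following hold.

(a) If a stationary policy, causal or not, has $I\le I_{\rm avg}$ and delays $W$, then $CW\in\mathcal D(\varepsilon)$.

(b) If some $d\in\mathcal D(\varepsilon)$ has $\ell_m(d)\le1$ for all $m$, then PB achieves $I\le I_{\rm avg}$ and $\ell_m(W)\le C$ for all $m$. So does some stationary causal policy.

Consequently, if any stationary policy satisfies (2), then PB run with the requirements $\ell_m/C$ achieves $I\le I_{\rm avg}$ and $\ell_m(W)\le C^2$. In particular, any stationary clairvoyant policy can be replaced by a causal one with no more interference and with each SU's mean delay at most $C^2$ times as large.

### D. Proof of Theorem 1(a)

Fix a stationary policy with $\mathcal E\le\varepsilon$. We find a price vector with $K(\mathbf a)\le384\varepsilon$ for which $d=12000\,W$ satisfies (4). Lemma 2(i) with $\zeta=1/(384^2\kappa)$ then gives the claim.

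**Step 1: Airtime gained above each price.** Choose $a_0$ with $a_0U(a_0)=128\varepsilon$. For $k\ge0$, let $p_k=2^ka_0$ and $U_k=U(p_k)$. Define
$$\phi(a,t)=\sum_j\sigma_j(t)\Big(\frac{x_{i(j)}(a)\,s_j(t)}{L_{i(j)}}-1\Big)^+,\qquad \phi_k(t)=\phi(p_k,t),\qquad \bar\phi_k=\mathbb E\,\phi_k(0).$$
By Lemma 1(ii) and (3), $\mathbb E\int_0^\infty\phi(a,0)\,da\le\varepsilon$. Since $\phi$ is nonincreasing in $a$,

$$\sum_{k\ge0}p_k\bar\phi_k\le2\varepsilon,\qquad\text{and so}\qquad \bar\phi_k\le U_0/64. \tag{6}$$

**Step 2: A price for each SU.** The *$k$-window* of a packet of $\mathrm{SU}_i$ starts at its arrival and has length $x_i(p_k)/U_k$. The packet is *$k$-rushed* if the integral of $\phi_k$ over this window exceeds $x_i(p_k)/4$. Let $\mathcal N_k$ be the set of SUs whose packets are $k$-rushed with Palm probability greater than $1/2$.

Let $\Omega_k$ be the union of the $k$-windows of all $k$-rushed packets. Each such window has length less than $4/U_k$ times the integral of $\phi_k$ over it. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Applying this over a long time interval gives
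$$\Pr(0\in\Omega_k)\le8\bar\phi_k/U_k .$$

Let $n_k$ count the packets of SUs in $\mathcal N_k$, rushed or not, whose $k$-window contains $0$. It is Poisson with mean $\mu_k=\sum_{i\in\mathcal N_k}\lambda_ix_i(p_k)/U_k$. Campbell's formula gives $\mathbb E[n_k\mathbf 1(0\in\Omega_k)]\ge\mu_k/2$. By Cauchy–Schwarz and (6),
$$\frac{\mu_k}{1+\mu_k}\le4\Pr(0\in\Omega_k)\le\frac{32\bar\phi_k}{U_k}\le\frac12 .$$
Hence $\mu_k\le1$, and

$$\sum_{i\in\mathcal N_k}\lambda_ix_i(p_k)\le64\,\bar\phi_k. \tag{7}$$

By Lemma 1(i), $p_kx_i(p_k)\to\infty$. So (6) and (7) show that each SU lies in only finitely many $\mathcal N_k$. Let $k_i$ be the least $k$ with $i\notin\mathcal N_k$, and set $a_i=p_{k_i}$.

If $k_i\ge1$, then $i\in\mathcal N_{k_i-1}$ and $a_iy_i\le2p_{k_i-1}x_i(p_{k_i-1})$. Therefore (6) and (7) give $K(\mathbf a)\le128\varepsilon+256\varepsilon$. Every SU with $k_i\ge1$ also lies in $\mathcal N_0$, so

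$$\sum_i\lambda_i(x_i-y_i)\le U_0+64\bar\phi_0\le2U_0. \tag{8}$$

**Step 3: The backlog bounds the fluctuations of the arrivals.** Fix a nonempty set $S$, and put
$$B(t)=\sum_{l\in S}y_lQ_l(t),\qquad B=\mathbb E\,B(0)=\sum_{l\in S}\lambda_ly_lW_l,\qquad \Delta_k=\delta_S+U_k.$$
Count each packet of $l\in S$ as $\min\{y_l,x_l(p_k)\}$ units of work, spread evenly over its bits. Let $A_k(t)$ be the work arriving in $(0,t]$. This work drains at rate at most $1+\phi_k$, and its unfinished part is at most $B(t)$. Hence

$$B(t)\ge A_k(t)-t-\int_0^t\phi_k. \tag{9}$$

It follows that $\mathbb E(A_0(t)-t)^+\le B+tU_0$. By (8), $0\le t-\mathbb EA_0(t)\le t(\delta_S+2U_0)$. Also, $A_0(t)-A_k(t)$ is nonnegative with mean at most $tU_k$. Together these give

$$\mathbb E\big(t-A_k(t)\big)^+\le B+4t\Delta_k\qquad\text{for all } t,k. \tag{10}$$

Take $t=B/\Delta_0$, $\tilde A=A_0(t)-\mathbb EA_0(t)$ and $D=10B$. By (10), $\mathbb E|\tilde A|=2\,\mathbb E(-\tilde A)^+\le D$. Let $\chi$ be truncation to $[-3D,3D]$. Mecke's formula and $\Pr(|\tilde A|\le2D)\ge1/2$ give
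$$3D^2\ge\mathbb E[\tilde A\chi(\tilde A)]=t\sum_{l\in S}\lambda_ly_l\,\mathbb E\big[\chi(\tilde A+y_l)-\chi(\tilde A)\big]\ge\frac t2\sum_{l\in S}\lambda_ly_l\min\{y_l,D\}.$$
Call $l\in S$ *large* if $y_l>128B$, and *small* otherwise. The last inequality yields

$$\sum_{\rm small}\frac{\lambda_ly_l^2}{\Delta_0}\le7680\,B,\qquad \sum_{\rm large}\lambda_ly_l\le60\,\Delta_0. \tag{11}$$

**Step 4: Large packets.** Call a packet of a large $\mathrm{SU}_i$ *active* for a time $\tau_i=y_i/(512\Delta_{k_i})$ after its arrival, whether or not it has left. This interval lies inside its $k_i$-window. By (11), the mean number of active packets is at most $60/512<1/8$.

Consider the Palm distribution of such a packet arriving at time $0$. Fix $t\le\tau_i$ and write $k=k_i$. The other arrivals are still Poisson. The following three facts hold.

- The packet is not $k$-rushed with probability at least $1/2$, since $i\notin\mathcal N_k$.
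- By (10), $t-A_k(t)>y_i/4$ with probability at most $4(B+4t\Delta_k)/y_i\le1/16$.
- Another packet is active at time $t$ with probability at most $1/8$.

The tagged packet adds $y_i$ to the right side of (9). So with probability at least $1/4$, it is the only active packet and $B(t)\ge y_i/2$. By Campbell's formula,
$$B\ge\mathbb E\big[B(0);\ \text{exactly one packet is active}\big]\ge\sum_{\rm large}\frac{\lambda_i\tau_iy_i}{8}=\frac1{4096}\sum_{\rm large}\frac{\lambda_iy_i^2}{\Delta_{k_i}} .$$
Combine this with (11), using $\Delta_{k_i}=\delta_S+U(a_i)\ge\Delta_0$. This proves (4) for $d=12000\,W$. ∎

### E. Performance of the Frame Rule

Fix $(w,\mathbf a)$ and use its rule in every frame. Define the state-dependent quantity
$$u=\sum_i\lambda_i(x_i-X_i^\circ)=1-\sum_i\lambda_iX_i^\circ .$$
Since $b\le1$ and $r_i\le3/8$, the definitions give $\sigma\ge1/4$ and

$$\frac{y_i}2\le X_i\le2y_i,\qquad u\ge\max\Big\{\frac{U(p)}2,\ \sum_i\lambda_i(x_i-y_i)\Big\},\qquad \sigma-\sum_i\lambda_i(X_i-X_i^\circ)=1-\frac{3b}4. \tag{12}$$

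In particular, the SUs with $y_i<x_i/2$ have total nominal load at most $2u$.

When $Z>0$, its drift is $3b/4-u$. This is at most $-U(a_0)/4$ once $Z$ is large. The jumps of $Z$ are bounded and occur at a fixed rate, and between them $Z$ falls at rate at least $1/4$. Hence the frame length has an exponential moment, and the number of packets in a frame has all moments. The system is thus regenerative and has a stationary version, in which all expectations below are finite.

**Lemma 3.** The frame rule satisfies $\mathbb E\,b^2\le64\,\mathbb E\,u^2$ and $\mathcal E\lesssim K(\mathbf a)+\mathbb E M$.

*Proof.* Put $b_i=2\lambda_iy_i^2/(Z+2y_i)$, so that $b=\sum_ib_i$. Direct calculation gives

$$\sum_i\lambda_iy_i\big(b(Z)-b(Z+y_i)\big)=\sum_{i,l}b_ib_l\frac{Z/2+y_i}{Z+y_i+2y_l}\le\sum_{i,l}b_ib_l\frac{Z/2+y_i}{Z+y_i+y_l}=\frac{b^2}2. \tag{13}$$

The last equality follows by exchanging $i$ and $l$.

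The drift of $\int_0^Zb(z)\,dz$ is at least
$$\sum_i\lambda_i\int_0^{X_i}b(Z+t)\,dt-\sigma b .$$
Since $X_i^\circ\le y_i$, (13) shows that the integrals up to $X_i^\circ$ contribute at least $(1-u)b-b^2/2$. In a pause, the drift is therefore at least $b^2/4-ub$.

In a stretch, eligible SUs have $X_i\le Z/5$. As $zb(z)$ is increasing, the remaining parts of the integrals contribute at least $(3b/4)(5b/6)$. The drift is then at least $b^2/8-ub$.

The mean drift is zero, so $\mathbb E\,b^2\le8\,\mathbb E[ub]$. Cauchy–Schwarz gives the first claim.

For the second claim, Poisson arrivals see time averages, so (3) gives

$$\mathcal E\le\mathbb E\sum_i\lambda_i\beta_i(X_i)+\mathbb E[1-\sigma]+\Pr(Z=0). \tag{14}$$

Let $e^\circ=\sum_i\lambda_i\beta_i(X_i^\circ)$. SUs with $f_i=0$ have $X_i^\circ=x_i$. Lemma 1(iii) and Cauchy–Schwarz therefore give

$$u^2\le\kappa f\,e^\circ. \tag{15}$$

An ineligible SU with $y_i\ge x_i/2$ has $y_i>Z/10$, and hence $\rho_i\le12b_i$. So the ineligible SUs have nominal load at most $2u+12b$, and
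$$f\le f'+\kappa(2u+12b).$$

In a pause, this gives $f\le\kappa(2u+14b)$, so $1-\sigma\le\kappa b(2u+14b)/f$.

In a stretch, it gives $f/f'\le7+u/b$. For eligible SUs, $X_i$ lies between $X_i^\circ$ and $(1+r_i)x_i$. Convexity and Lemma 1(iii) then give
$$\sum_i\lambda_i\beta_i(X_i)-e^\circ\le\kappa b^2/f'\le\kappa b(u+7b)/f .$$

Finally, if $Z=0$, then $b=\sum_i\lambda_iy_i\ge1-u$. Hence $\Pr(Z=0)\le\mathbb E(b+u)^2$.

Substitute these bounds in (14). The first claim, (15) and $f\le\kappa$ give $\mathcal E\lesssim\mathbb E\,e^\circ$. By convexity and Lemma 1(ii),
$$e^\circ\le\sum_i\lambda_i\beta_i(y_i)+pU(p)\le\sum_i\lambda_i\beta_i(y_i)+a_0U(a_0)+M .$$
The SUs with $a_i\le2a_0$ contribute at most $2a_0U(2a_0)\le4\kappa a_0U(a_0)$ to the sum. Each other SU has $\beta_i(y_i)\le4\sqrt\kappa\,(a_i-a_0)y_i$. So $e^\circ\lesssim K(\mathbf a)+M$. ∎

**Lemma 4.** The frame rule satisfies $\mathbb E M=\sum_i\lambda_iw_iW_i\lesssim\Psi(w,\mathbf a)$.

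*Proof.* Define $\Gamma$ by $\Gamma(aU(a))=U(a)$. Both $\Gamma(m)$ and $m/\Gamma(m)$ are nondecreasing. Suppose $m=aU(a)$ and $tm=\zeta aU(\zeta a)$ with $0<t\le1$. Then $\Gamma(tm)/\Gamma(m)$ equals $t/\zeta$, and it is at least $\zeta/\kappa$ by Lemma 1(i). It is therefore at least $\sqrt{t/\kappa}$, which gives

$$\int_0^{aU(a)}\frac{dm}{\Gamma(m)}\le2\sqrt\kappa\,a. \tag{16}$$

Let $V_v$ be the remaining airtime of the packets with index at least $v$. A packet of $\mathrm{SU}_i$ with assigned airtime $X$ contributes $v_iX$ to $\int_0^\infty V_v\,dv$, however much of it has been sent. By (12),

$$\frac M2\le\int_0^\infty V_v\,dv\le2M,\qquad vV_v\le2M. \tag{17}$$

Fix $v>0$, and write $V=V_v$ and $S=\{i:v_i\ge v\}$. Define
$$\psi_v(z)=\frac{z}{\delta(v/2)+U(a_0)+\Gamma(vz)} .$$
This function is nondecreasing, and $\psi_v(z)/z$ is nonincreasing. Hence
$$\hat\psi(z)=\inf_{t>0}\,(1+z/t)\,\psi_v(t)$$
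is concave and nondecreasing, with $\psi_v\le\hat\psi\le2\psi_v$. Let $F(z)=\int_0^z\hat\psi$.

The process $V$ changes in three ways.

- It falls at rate $\sigma$ while it is positive.
- It jumps by $X_i$ at an arrival to $i\in S$. By concavity, $F(V)$ then rises by at most $X_i\hat\psi(V)+4y_i\hat\psi(y_i)$.
- It jumps when the index of a packet of $i\notin S$ reaches $v$, which happens once per packet. That packet is in service, so $V=0$ just before. The jump is at most $2w_i/v$.

Rate conservation for $F(V)$ gives

$$\mathbb E\Big[\hat\psi(V)\Big(\sigma-\sum_{i\in S}\lambda_iX_i\Big)\Big]\le4\sum_{i\in S}\lambda_iy_i\hat\psi(y_i)+4\sum_{i\notin S}\lambda_i\frac{w_i}v\hat\psi\Big(\frac{w_i}v\Big). \tag{18}$$

By (12), $\sigma-\sum_{i\in S}\lambda_iX_i\ge\max\{\delta_S,u\}-3b/4$. Since $Z\ge V$,
$$b\le\delta_S+\sum_{i\in S}\lambda_iy_i\frac{2y_i}{V+2y_i}.$$
Concavity gives $\hat\psi(V)\cdot2y_i/(V+2y_i)\le\hat\psi(2y_i)\le2\hat\psi(y_i)$. So the left side of (18) is at least
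$$\frac14\,\mathbb E\big[\hat\psi(V)\max\{\delta_S,u\}\big]-\frac32\sum_{i\in S}\lambda_iy_i\hat\psi(y_i).$$

Next we bound the denominator of $\psi_v(V)$. An SU counted in $\delta(v/2)$ either lies outside $S$ or has $y_i<x_i/2$. Hence $\delta(v/2)\le\delta_S+2u$. By (12) and (17), $U(a_0)\le2u$ and $\Gamma(vV)\le2\Gamma(M)\le2U(p)\le4u$. Thus $V\le9\hat\psi(V)\max\{\delta_S,u\}$, and

$$\mathbb E\,V_v\lesssim\sum_{i:\,v_i\ge v}\lambda_iy_i\psi_v(y_i)+\sum_{i:\,v_i<v}\lambda_i\frac{w_i}v\psi_v\Big(\frac{w_i}v\Big). \tag{19}$$

Let $J_i=\int_0^{v_i}\psi_v(y_i)\,dv$. Its integrand is nonincreasing in $v$, so
$$\int_{v_i}^\infty\frac{w_i}v\psi_v\Big(\frac{w_i}v\Big)dv\le\frac{w_iy_i}{\delta(v_i/2)+U(a_0)+\Gamma(w_i)}=y_iv_i\psi_{v_i}(y_i)\le y_iJ_i .$$
Integrating (19) and using (17) gives $\mathbb EM\lesssim\sum_i\lambda_iy_iJ_i$.

It remains to bound $J_i$. If $a_i\le2a_0$, then $U(a_0)\ge U(a_i)/(2\kappa)$. If $a_i>2a_0$, split the integral at $vy_i=a_iU(a_i)$. By (16), the part below this point is at most $4\sqrt\kappa\,(a_i-a_0)$. Above it, $\Gamma(vy_i)\ge U(a_i)$. In both cases, a change of variable from $v/2$ to $v$ gives
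$$J_i\lesssim(a_i-a_0)+y_i\int_0^{v_i}\frac{dv}{\delta(v)+U(a_i)} .$$
Comparison with (5) completes the proof. ∎

### F. Proof of Theorem 1(b)

By Lemmas 3 and 4, there is $C_1=C_1(\kappa)\ge1$ such that every frame rule has
$$\mathcal E+\sum_i\lambda_iw_iW_i\le C_1\Psi(w,\mathbf a).$$
Set $\eta=(6C_1\kappa^2)^{-5}$. Consider a rule $(\eta w,\mathbf a)$ with $\Psi(\eta w,\mathbf a)\le2\Psi(\eta w)$. By Lemma 2(ii), it satisfies

$$\Psi(w)\le3\varepsilon\quad\Longrightarrow\quad\mathcal E+\eta\sum_i\lambda_iw_iW_i\le\varepsilon. \tag{20}$$

This step moves the whole constant from the interference to the delays.

The weights of PB satisfy $\sum_i\lambda_iw_id_i=\varepsilon\sum_m\hat\pi_m\ell_m(d)\le2\varepsilon$. Lemma 2(iii) gives $\Psi(w)\le3\varepsilon$, so (20) applies in every frame. Let $\mathcal E$ and $W$ denote the stationary values of the rule in use. The renewal-reward theorem and $\pi_m\le\hat\pi_m$ give
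$$\mathbb E\Big[\sum_{m=0}^n\pi_m\xi_m\,\Big|\,Y\Big]=\mathbb E[T\mid Y]\Big(\pi_0\frac{\mathcal E}{\varepsilon}+\eta\sum_{m\ge1}\pi_m\ell_m(W)-1\Big)\le0 .$$

Only finitely many rules occur, so $\mathbb E[\|\xi\|^2\mid Y]$ is bounded. Since $\|(Y+\xi)^+\|^2\le\|Y\|^2+2Y\cdot\xi+\|\xi\|^2$, we have $\mathbb E\|Y\|^2=O(k)$ after $k$ frames. The sum of $\xi_m$ over these frames is at most $Y_m$, so its mean is at most $O(\sqrt k)$. The frames have expected total length at least $k/\sum_i\lambda_i$. Dividing and letting $k\to\infty$ gives $I\le I_{\rm avg}$ and $\ell_m(W)\le1/\eta$.

Finally, take a limit point of the expected frequencies with which the finitely many rules are used. Drawing the rule independently in each frame with these frequencies gives a stationary causal policy with the same bounds. ∎

## IV. Results for SUs Spread Around the PU

The motivation of [1] is to give SUs delay guarantees that do not depend on their locations. Theorem 1 shows what such a guarantee costs.

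Let both links have independent Rayleigh fading, with $\mathbb E\gamma_i=1$. Let the scheduled SU adapt its power to both gains, with no peak limit. Water-filling at level $\nu$ gives the rate $s=\mathbb E[(\log(\nu\gamma_i/g_i))^+]=\log(1+\nu/\bar g_i)$, with $\Phi_i'(s)=\nu$. Hence
$$\Phi_i(s)=\bar g_i(e^s-1-s),\qquad\kappa=1 .$$
Place $\mathrm{SU}_i$ at distance $\sqrt{i/N}$ from the PU, as for a uniform spread over a disc. With path-loss exponent $\alpha$, this gives $\bar g_i=(N/i)^{\alpha/2}$. Take $\lambda_i=1/N$ and $L_i=1$. In this section, the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$.

**Corollary 1.** In this system, let $2<\alpha<4$, $N\ge1$ and $0<\varepsilon\le1/2$. Over stationary policies with $\mathcal E\le\varepsilon$, whether causal or clairvoyant,
$$\inf\ \frac1N\sum_iW_i\ \asymp\ \log\frac1\varepsilon+\frac{N^{\alpha/4-1}}{\sqrt\varepsilon},$$
$$\inf\ \max_iW_i\ \asymp\ \min\Big\{N^{\alpha/4},\frac{N^{\alpha/2-1}}{\varepsilon}\Big\}+\frac{N^{\alpha/2-1}}{\sqrt\varepsilon}.$$

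*Proof.* Let $h=\alpha/4\in(1/2,1)$, and let $s(\theta)$ solve $se^s-e^s+1=\theta$. Then $s_i(\theta)=s(\theta(i/N)^{2h})$. The load at $\theta$ lies between $1/s(\theta)$ and the finite integral $\int_0^1dt/s(\theta t^{2h})$. Hence $\theta^*\asymp1$, and
$$x_i\asymp(N/i)^h,\qquad R\triangleq\sum_i\lambda_ix_i^2\asymp N^{2h-1}\asymp x_1^2/N .$$
The derivative of $\log s$ with respect to $\log\theta$ lies in $[e^{-s}/2,\,1/2]$. So $x_i(a)\ge x_i/\sqrt{1+a}$ and $U(a)\asymp\min\{a,1\}$, with $U(a)\le a/2$. Also $x_i(a)\asymp x_i/\sqrt{1+a}$ whenever $1+a\lesssim x_i^2$. Any price vector with $K(\mathbf a)\le\varepsilon$ has $a_0\lesssim\sqrt\varepsilon$.

*Mean delay.* Let $\bar W=\sum_i\lambda_iW_i$. Compute $\delta(v)$ with unit weights, and put
$$\Lambda=\sum_i\lambda_ix_i^2\int_0^{1/x_i}\frac{dv}{\delta(v)+\sqrt\varepsilon}\ \ge\ \frac12 .$$
Setting all prices to $\sqrt\varepsilon$ shows that $\Psi(w)\le3\varepsilon$ for equal weights of order $\varepsilon/\Lambda$. So (20) gives a causal policy with $\bar W\lesssim\Lambda$.

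Conversely, take the price vector given by Theorem 1(a). An SU with $a_i>a_0+\sqrt\varepsilon$ has
$$\rho_i\le\lambda_iy_i\sqrt{1+a_i}\lesssim\lambda_iy_i(a_i-a_0)/\sqrt\varepsilon .$$
These SUs have total nominal load $\lesssim\sqrt\varepsilon$, so they contribute $O(1)$ to $\Lambda$. The others have $y_i\asymp x_i$ and $U(a_i)\lesssim\sqrt\varepsilon$. Lemma 2(iii) then gives $\Lambda\lesssim\bar W+1$. By (3), $\bar W\ge1-\varepsilon\ge1/2$, so $\Lambda\lesssim\bar W$.

To evaluate $\Lambda$, exchange the sum and the integral. The range $v\le1/x_1$ contributes $R/(x_1\sqrt\varepsilon)\asymp N^{h-1}/\sqrt\varepsilon$. For $1/x_1<v\le1/x_N$, the number of SUs with $x_i>1/v$ is $m\asymp Nv^{1/h}$. If $m\le N/2$, then
$$\delta(v)\asymp v^{1/h-1},\qquad\sum_{i>m}\lambda_ix_i^2\asymp v^{1/h-2}.$$
The range $m>N/2$ contributes $O(1)$. Therefore
$$\Lambda\asymp1+\frac{N^{h-1}}{\sqrt\varepsilon}+\log^+\frac1{N^{h-1}+\sqrt\varepsilon}\asymp\log\frac1\varepsilon+\frac{N^{h-1}}{\sqrt\varepsilon}.$$

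*Maximum delay, upper bound.* By Theorem 1(b) and Lemma 2(i), it suffices to satisfy (4) with a common delay $d$ and $K(\mathbf a)\lesssim\varepsilon$.

First set all prices to $\sqrt\varepsilon$. A delay of order $x_1$ handles the sets with $\delta_S\ge1/2$, and a delay of order $R/\sqrt\varepsilon$ handles the others. So $d\lesssim x_1+R/\sqrt\varepsilon$ is achievable.

Next let $t=R/\varepsilon\ge1$, $a_0=\sqrt\varepsilon$ and $a_i=a_0+x_i/t+(x_i/t)^2$. Then $y_i\asymp\min\{x_i,t\}$ and $K(\mathbf a)\lesssim\varepsilon+R/t=2\varepsilon$. Also $y_i/U(a_i)\lesssim t$. So $d\lesssim R/\varepsilon$ is achievable too.

*Maximum delay, lower bound.* Let $d=\max_iW_i$, and take the price vector given by Theorem 1(a). It satisfies $y_1(a_1-a_0)\le N\varepsilon$, and $S=\{1\}$ gives $d\gtrsim y_1$.

If $a_1\le1+2a_0$, then $y_1\gtrsim x_1$. Otherwise $x_1^2\lesssim y_1^2a_1\lesssim y_1N\varepsilon$, so $y_1\gtrsim R/\varepsilon$. Thus $d\gtrsim\min\{x_1,R/\varepsilon\}$.

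This already gives $d\gtrsim R/\sqrt\varepsilon$ unless $\sqrt\varepsilon<R/x_1\asymp x_1/N$. In that case $(a_1-a_0)/\sqrt{1+a_1}\le N\varepsilon/x_1\lesssim\sqrt\varepsilon$, so $a_1\lesssim\sqrt\varepsilon$. Taking $S$ to be all the SUs gives $d\gtrsim\lambda_1y_1^2/U(a_1)\gtrsim R/\sqrt\varepsilon$. ∎

For a large population, the mean delay in this example grows only logarithmically as the budget tightens. The square-root law appears only when $\varepsilon$ is polynomially small in $N$. In contrast, a single guarantee covering every location must grow polynomially with $N$ at each fixed $\varepsilon\le1/2$.

## V. Conclusion

We considered a fading-averaged uplink with Poisson arrivals and interference curves satisfying (1). The inequalities (4) describe its per-user delay region within a factor depending only on $\kappa$, at every load and every feasible budget. The PB policy attains the region within such a factor while meeting the budget, and it sends each packet at a single rate. Knowledge of future arrivals is therefore worth at most a constant factor in delay to each SU.

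The result does not give the exact optimum, and the policy needs the arrival rates and the interference curves. Finite rate sets, which fall outside our smoothness assumptions, and schedulers that exploit the instantaneous fading are not covered.
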